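\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leb}{Leb}

\title{Half a moment: sharp mixing conditions\\ for nonlinear Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

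\begin{document}
\maketitle

\begin{abstract}
We study stationary multivariate Hawkes processes with signed kernels and Lipschitz links, under the contraction condition of Br\'emaud and Massouli\'e. A kernel moment of order $a\ge1/2$ gives the strong mixing rate $o(\tau^{1/2-a})$. Kernels bounded by $C(1+t)^{-p}$ with $p\ge3/2$ give absolute regularity at rate $o(\tau^{3/2-p})$. Over this class, neither the conditions nor the rates can be improved. In particular, a univariate Hawkes process with the positive-part link and arbitrarily weak interaction can fail to be strongly mixing. The obstruction comes from the zeros of the link $\phi$. If $\phi^{1/\kappa}$ is also Lipschitz, with $1\le\kappa<2$, the critical decay exponent is exactly $1/2+1/\kappa$. If $\sqrt\phi$ is Lipschitz, every $p>1$ suffices.
\end{abstract}

\section{Introduction}

In the model of \citet{Hawkes}, every event raises the rate of later events. Inhibition, which is essential for instance in neuronal data, requires kernels that take negative values. The accumulated effect of the past must then be passed through a nonnegative link function, most often the positive part. \citet{BM} showed that such a nonlinear process has a unique stationary version under a contraction condition. Statistical theory usually needs to know in addition that distant parts of the trajectory are almost independent, and the standard formulation of this is the strong mixing condition of \citet{Rosenblatt}.

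For linear processes, \citet{CL} in dimension one and \citet{BCN} in any dimension proved that a kernel moment of order $a>1$ gives $\alpha(\tau)=O(\tau^{-\gamma})$ for all $\gamma<a-1$. Their proofs use positive association and Poisson clusters, both of which are lost under inhibition. \citet{BCN} point out that mixing of nonlinear processes is known only in special cases. Renewal methods handle kernels of bounded support \citep{Costa}, and Markov methods handle exponential kernels \citep{Dion,RL}. For general kernels, the coupling of \citet{BM} makes two solutions coincide eventually when the first moment is finite, and \citet{Chen} used coupling to control a weak dependence coefficient. Recently \citet{CW} proved a functional central limit theorem for the counts under the contraction condition alone. One might therefore expect that contraction also implies strong mixing.

We show that it does not, and we determine what has to be added. Over the class of contracting processes with Lipschitz links, the required moment has order $1/2$ and the required pointwise decay is $O(t^{-3/2})$. Both are necessary and sufficient, endpoints included, and both come with optimal rates. The results belong to a family indexed by the order $\kappa\in[1,2)$ at which the link may vanish, with critical exponent $1/2+1/\kappa$. Counterexamples exist with the positive-part link and a lacunary kernel, and also with a pure power-law kernel and an oscillating link. To our knowledge they are the first contracting Hawkes processes shown not to be strongly mixing. In the related examples of \citet{Andrews} and \citet[Remark~3]{Neumann}, a real-valued state stores the past in its digits, whereas here only the events are observed.

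The mechanism is simple. If the kernel has size $L^{-p}$ at lags of order $L$, the fluctuations of the past shift the argument of the link by about $L^{1/2-p}$ during a time of order $L$. At a zero of order $\kappa$, a positive shift produces about $L^{1+\kappa(1/2-p)}$ events and a negative shift produces none. The future can thus read the sign of the shift when $p<1/2+1/\kappa$. This happens however weak the interaction is. It differs from the square-summability threshold for uniqueness of chains with long memory \citep{JO,BHS}, since our stationary law is always unique. Half a moment also appears in \citet{Bacry}, for the different purpose of centring counts started from an empty past.

Section~\ref{sec:def} defines the model. Section~\ref{sec:main} states the results and a statistical consequence. The upper bounds are proved in Section~\ref{sec:upper}, the counterexamples in Section~\ref{sec:lower}, and the consequence in Section~\ref{sec:fclt}.

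\section{Main definitions}\label{sec:def}

\subsection{Notation}

We write $|\cdot|$ for the $\ell^1$-norm on $\R^d$, $\|\cdot\|_q$ for the $L^q$-norm of a function, and $\TV(P,P')=\sup_A|P(A)-P'(A)|$. Functions on a half-line are extended by zero in convolutions. Constants $C,c>0$ may depend on the model and change from line to line.

For point processes $N=(N_1,\dots,N_d)$ and $N'$ on $\R$, set $N(f)=\sum_j\int f_j\,\dd N_j$. The measure $|N-N'|=\sum_j|N_j-N'_j|$ counts their discrepancies. Let $\mathcal E_a^b$ be the $\sigma$-algebra generated by $N$ on $(a,b]$. For stationary $N$, define
\[
\alpha(\tau)=\sup\bigl\{|\P(A\cap B)-\P(A)\P(B)|:\ A\in\mathcal E_{-\infty}^0,\ B\in\mathcal E_\tau^\infty\bigr\}.
\]
Let $\beta(\tau)$ be the total variation distance between the law of $(N_{|(-\infty,0]},N_{|(\tau,\infty)})$ and the product of its marginals. Both coefficients are nonincreasing, $2\alpha\le\beta$, and $\alpha\le1/4$. The process is \emph{strongly mixing} if $\alpha(\tau)\to0$, and \emph{absolutely regular} if $\beta(\tau)\to0$.

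\subsection{The multivariate nonlinear Hawkes process}

Let $\pi=(\pi_1,\dots,\pi_d)$ be independent unit-rate Poisson measures on $\R\times(0,\infty)$, with time filtration $(\F_t)$. Given links $\phi_j:\R\to[0,\infty)$ and Borel kernels $h_{ij}:(0,\infty)\to\R$, the Hawkes process solves
\begin{equation}\label{eq:model}
N_j(\dd t)=\pi_j\bigl(\dd t\times(0,\lambda_j(t)]\bigr),\quad \lambda_j(t)=\phi_j(X_j(t)),\quad X_j(t)=\sum_{i}\int_{(-\infty,t)}h_{ij}(t-s)N_i(\dd s).
\end{equation}
Baselines are included in the links. We put $\bar h=\sum_{i,j}|h_{ij}|$ and $\widetilde N_j(\dd t)=N_j(\dd t)-\lambda_j(t)\dd t$.

\begin{assumption}\label{ass}
Each $\phi_j$ is $\ell_j$-Lipschitz, each $h_{ij}$ is integrable, and the matrix $\mathbf M=(\ell_j\|h_{ij}\|_1)_{i,j}$ has spectral radius less than $1$.
\end{assumption}

Under this assumption, \eqref{eq:model} has a stationary solution with finite mean intensity, unique in law. It is an adapted function of $\pi$ that commutes with time shifts, so it is ergodic. It is dominated by the stationary linear Hawkes process with baselines $\phi_j(0)$ and kernels $\ell_j|h_{ij}|$. See \citet[Theorem~7]{BM}, and \citet[Proposition~2.1]{CW} for this formulation. By the cluster representation of the linear process, counts on bounded intervals have all moments, and $N(f)$ is square integrable for $f\in L^1\cap L^2$.

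For $\kappa\in[1,2]$, a Lipschitz link $\phi$ has \emph{order $\kappa$} if $\phi^{1/\kappa}$ is Lipschitz too. Let $\mathcal H_\kappa$ be the class of stationary Hawkes processes, of any dimension, that satisfy Assumption~\ref{ass} with links of order $\kappa$. Set
\[
p_\kappa=\frac12+\frac1\kappa .
\]
Thus $\mathcal H_1$ is the whole class defined by Assumption~\ref{ass}, and $p_1=3/2$. A Lipschitz link has order $2$ if it is bounded away from zero, or if it has a bounded second derivative (then $\phi'^2\le2\|\phi''\|_\infty\phi$). So $\mathcal H_2$ contains the subcritical linear processes with positive baselines, and the contracting softplus and logistic models. Our reference links of order $\kappa$ are
\[
\phi_{1,\eta}(x)=(\eta+x)_+,\qquad \phi_{\kappa,\eta}(x)=\min\{(\eta+x)_+,1\}^\kappa\quad(\kappa>1).
\]

\section{Main results}\label{sec:main}

\subsection{Strong mixing of the nonlinear Hawkes process}

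The first theorem assumes a moment and the second a pointwise bound.

\begin{theorem}\label{thm:moment}
Let $\kappa\in[1,2]$, $N\in\mathcal H_\kappa$ and $a\ge1/2$. If $(1+t)^a\bar h(t)$ belongs to $L^\kappa(0,\infty)$, then
\[
\alpha(\tau)=o(\tau^{1/2-a}).
\]
In particular, Assumption~\ref{ass} and $\int_0^\infty\sqrt t\,\bar h(t)\,\dd t<\infty$ imply strong mixing.
\end{theorem}

\begin{theorem}\label{thm:envelope}
Let $\kappa\in[1,2]$ and $N\in\mathcal H_\kappa$, and suppose that $\bar h(t)\le C(1+t)^{-p}$.
\begin{itemize}
\item[(i)] If $\kappa<2$ and $p\ge p_\kappa$, then $\beta(\tau)=o(\tau^{p_\kappa-p})$.
\item[(ii)] If $\kappa=2$ and $p>1$, then $\beta(\tau)=O(\tau^{1-p})$.
\end{itemize}
\end{theorem}

With $\kappa=1$, Theorem~\ref{thm:moment} extends the result of \citet{BCN} to all contracting nonlinear processes. It also lowers the required moment from $a>1$ to $a\ge1/2$, and gains a factor $\tau^{-1/2}$ in the rate. The next theorem shows that for $\kappa<2$ nothing more is true.

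\begin{theorem}\label{thm:sharp}
Let $\kappa\in[1,2)$. In each of the following cases there is a univariate process in $\mathcal H_\kappa$ with the stated properties, and with $\ell\|h\|_1$ as small as desired. In (i)--(iii) its link is $\phi_{\kappa,\eta}$ for some $\eta>0$.
\begin{itemize}
\item[(i)] Given a nonincreasing $g>0$ with $\limsup_{t\to\infty}t^{p_\kappa}g(t)=\infty$: $|h|\le g$, and $\alpha(\tau)=1/4$ for all $\tau$.
\item[(ii)] Given a nondecreasing $w>0$ with $\liminf_{t\to\infty}w(t)/\sqrt t=0$: $wh\in L^\kappa$, and $\alpha(\tau)=1/4$ for all $\tau$.
\item[(iii)] Given $a\ge1/2$, $p=a+1/\kappa$ and a positive function $\epsilon(\tau)\to0$: $|h(t)|\le(1+t)^{-p}$, $(1+t)^ah\in L^\kappa$, and
\[
\limsup_{\tau\to\infty}\frac{\alpha(\tau)}{\epsilon(\tau)\,\tau^{1/2-a}}=\infty .
\]
\item[(iv)] Given $1<p<p_\kappa$: $h(t)=(1+t)^{-p}$, and $\alpha(\tau)=1/4$ for all $\tau$.
\end{itemize}
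\end{theorem}

In (iii) we have $1/2-a=p_\kappa-p$, so the rates in Theorems~\ref{thm:moment} and~\ref{thm:envelope}(i) are both optimal. The three theorems together give exact criteria.

\begin{corollary}
Let $\kappa\in[1,2)$, and let $g,w:[0,\infty)\to(0,\infty)$ be nonincreasing and nondecreasing respectively.
\begin{itemize}
\item[(a)] All processes in $\mathcal H_\kappa$ with $w\bar h\in L^\kappa$ are strongly mixing if and only if $\liminf_{t\to\infty}w(t)/\sqrt t>0$.
\item[(b)] All processes in $\mathcal H_\kappa$ with $\bar h\le g$ are strongly mixing if and only if $g(t)=O(t^{-1/2-1/\kappa})$. In that case they are all absolutely regular.
\end{itemize}
\end{corollary}

\begin{remark}
These criteria concern classes of processes. Below the threshold they do not decide whether a given pair mixes, for example the positive-part link with a pure power-law kernel. We prove no lower bound for $\kappa=2$.
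\end{remark}

\subsection{An application to statistics}

The counts of our counterexamples satisfy the functional central limit theorem of \citet{CW}, so their lack of mixing is invisible at that level. Mixing has the advantage of covering nonlinear and time-dependent statistics as well. Let $\xi_k$ be a centred $\mathcal E_{k-1}^k$-measurable variable, with $|\xi_k|\le C(1+|N((k-1,k])|)^C$ uniformly in $k$. Put $S_n=\xi_1+\dots+\xi_n$, $\sigma_n^2=\Var S_n$ and $v_n(u)=\min\{m\ge1:\sigma_m^2\ge u\sigma_n^2\}$.

\begin{proposition}\label{prop:fclt}
Suppose that the hypotheses of Theorem~\ref{thm:moment} hold with $a>3/2$, and that $\inf_n\sigma_n^2/n>0$. Then $(\sigma_n^{-1}S_{v_n(u)})_{0\le u\le1}$ converges in distribution in $D([0,1])$ to standard Brownian motion.
\end{proposition}

The corresponding result of \citet{BCN} concerns linear statistics of linear processes, and requires $a>2$.

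\section{Proof of Theorems \ref{thm:moment} and \ref{thm:envelope}}\label{sec:upper}

We state four lemmas, deduce the theorems from them, and then prove the lemmas.

\subsection{Layout of the proof}

Given $s\in\R$ and a locally integrable \emph{input} $u:[s,\infty)\to\R^d$, consider \eqref{eq:model} on $(s,\infty)$ with
\[
X_j(t)=u_j(t)+\sum_i\int_{(s,t)}h_{ij}(t-v)N_i(\dd v).
\]
Picard iteration gives a pathwise unique solution with locally integrable mean intensity. Denote its law by $P_s^u$ and its expectation by $E_s^u$. Conditionally on $\F_s$, the stationary process after $s$ has law $P_s^u$, where $u$ is the input generated by its points up to $s$.

Let $H(t)=(\ell_j|h_{ij}(t)|)_{i,j}$, and let $\psi$ be the sum of the entries of $\sum_{n\ge1}H^{*n}$. It is integrable by Assumption~\ref{ass}. The first lemma is the classical coupling estimate.

\begin{lemma}\label{lem:coupling}
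(a) Let $N,N'$ be the solutions on $(s,\infty)$ with inputs $u,u'$ and the same $\pi$. The mean measure of $|N-N'|$ has density $\E|\lambda-\lambda'|\le C(|u-u'|+\psi*|u-u'|)$. If $u'-u=h_{i\cdot}(\cdot-s)$, this density is at most $\psi(\cdot-s)$.

(b) If $\bar h(t)\le C(1+t)^{-p}$, then $\psi(t)\le C(1+t)^{-p}$. If $\int_t^\infty\bar h=o(t^{-b})$ with $b\ge0$, then $\int_t^\infty\psi=o(t^{-b})$.
\end{lemma}

The second lemma replaces the cluster decomposition. It measures the effect of adding one atom to $\pi$, a device used for Hawkes functionals by \citet{HHKR}.

\begin{lemma}\label{lem:rep}
In both cases below, $G-\E G=\sum_i\int k_i\,\dd\widetilde N_i$ with $k_i$ predictable.

(a) If $G=\1_B$ with $B\in\mathcal E_\tau^\infty$, then for $s\le\tau$ we have $k_i(s)=P_s^{u+h_{i\cdot}(\cdot-s)}(B)-P_s^u(B)$, where $u$ is the input generated by the points before $s$.

(b) If $G=N(f)$ with $f\in L^1\cap L^2$, then
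\[
k_i(s)=f_i(s)+\sum_j\int_0^\infty f_j(s+v)\gamma_{ij}(s,v)\,\dd v,
\]
where $\gamma$ does not depend on $f$, is a stationary function of $\pi$ in the variable $s$, and satisfies $\sum_j|\gamma_{ij}(s,v)|\le\psi(v)$. Hence $|k_i(s)|\le k_f(s):=|f(s)|+\int_0^\infty\psi(v)|f(s+v)|\dd v$, and
\begin{equation}\label{eq:var}
\Var N(f)\le\E|\lambda(0)|\,(1+\|\psi\|_1)^2\,\|f\|_2^2 .
\end{equation}
\end{lemma}

The third lemma compares two futures. Like the bounds of \citet{KLS}, it uses predictable quantities of Hellinger type. The feature we need is that each intensity is integrated only under its own law.

\begin{lemma}\label{lem:tv}
Let the links have order $\kappa$. Let $u,u'$ be inputs at time $\tau$, and let $D_1,\dots,D_d,D_*,r$ be nonnegative Borel functions of time with $|u_j-u_j'|\le D_j+D_*$. Put
\begin{align*}
I_1(u)&=\sum_j\int_\tau^\infty E_\tau^u\bigl[D_j\lambda_j^{1-1/\kappa}\1_{\{0<\lambda_j\le r\}}\bigr]\dd t,\\
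I_2(u)&=\sum_j\int_\tau^\infty E_\tau^u\bigl[\min\{\lambda_j,D_j^2\lambda_j^{1-2/\kappa}\}\1_{\{\lambda_j>r\}}\bigr]\dd t .
\end{align*}
Then, with $C$ depending only on $d$ and the links,
\[
\TV(P_\tau^u,P_\tau^{u'})\le C\Bigl(\|D_*\|_{L^\kappa(\tau,\infty)}+I_1(u)+I_1(u')+\sqrt{I_2(u)+I_2(u')}\Bigr).
\]
In particular, taking $D_j=0$ gives $\TV(P_\tau^u,P_\tau^{u'})\le C\|u-u'\|_{L^\kappa(\tau,\infty)}$.
\end{lemma}

From now on, $T(v)=\|\bar h\|_{L^\kappa(v,\infty)}$ for $v\ge0$.

\begin{proof}[Proof of Theorem \ref{thm:moment}]
Take $B\in\mathcal E_\tau^\infty$ and $s\le0$. Run the two solutions appearing in Lemma~\ref{lem:rep}(a) with the same $\pi$ up to time $\tau$. Their inputs at time $\tau$ differ, at $t>\tau$, by at most
\[
\bar h(t-s)+\int_{(s,\tau]}\bar h(t-v)\,|N-N'|(\dd v).
\]
Lemma~\ref{lem:tv}, the triangle inequality in $L^\kappa$ and Lemma~\ref{lem:coupling}(a) give $|k_i(s)|\le C(T+\psi*T)(\tau-s)$. For $A\in\mathcal E_{-\infty}^0$, the isometry yields
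\[
\Cov(\1_A,\1_B)^2\le\Var\P(B\mid\F_0)=\sum_i\int_{-\infty}^0\E[k_i(s)^2\lambda_i(s)]\dd s\le C\|T+\psi*T\|_{L^2(\tau,\infty)}^2 .
\]
Splitting $\psi$ at $\tau/2$, we obtain
\[
\alpha(\tau)\le C\|T\|_{L^2(\tau/2,\infty)}+C\|T\|_2\int_{\tau/2}^\infty\psi .
\]
Since $2/\kappa\ge1$, Minkowski's integral inequality applied to $T(v)^\kappa=\int\bar h(t)^\kappa\1_{\{t>v\}}\dd t$ gives
\[
\|T\|_{L^2(\tau,\infty)}^\kappa\le\int_\tau^\infty t^{\kappa/2}\bar h(t)^\kappa\dd t=o(\tau^{\kappa(1/2-a)}),
\]
and also $\|T\|_2<\infty$. If $a>1/2$, H\"older's inequality gives $\int_\tau^\infty\bar h=o(\tau^{1-1/\kappa-a})=o(\tau^{1/2-a})$. The last estimate is trivial if $a=1/2$. Lemma~\ref{lem:coupling}(b) concludes the proof.
\end{proof}

We turn to Theorem~\ref{thm:envelope}. Let $\pi'$ equal $\pi$ at positive times and be an independent copy at times $\le0$. Let $N'$ be the stationary process driven by $\pi'$; it is independent of $\F_0$. Let $u,u'$ be the inputs that $N,N'$ generate at time $0$, and put
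\[
D_j=|u_j-u'_j|,\qquad e(t)=(1+t)^{1/2-p}.
\]
By \eqref{eq:var}, $\E D_j(t)^2\le Ce(t)^2$. As $p>1$, Lemma~\ref{lem:coupling}(b) gives
\[
\psi*e(t)\le\|\psi\|_1e(t/2)+C(1+t)^{-p}\int_0^te\le Ce(t).
\]
Applying Lemma~\ref{lem:coupling}(a) conditionally on the two pasts, we find
\begin{equation}\label{eq:disc}
\E|N-N'|(\dd t)\le Ce(t)\,\dd t,\qquad t>0.
\end{equation}

The critical case requires one more lemma. It says that the size of $D_j$ cannot be strongly correlated with the event that the intensity is of order $1/t$. Define $\Phi(y,w)=\min\{y^\kappa,w^2y^{\kappa-2}\}$ for $y>0$, and $\Phi(0,w)=0$.

\begin{lemma}\label{lem:critical}
Suppose that $\kappa<2$ and $p=p_\kappa$. Fix $j$ and let $Y_t=(t\lambda_j(t))^{1/\kappa}$. For large $t$,
\[
\E\Phi\bigl(Y_t,t^{1/\kappa}D_j(t)\bigr)\le C\,\E\Phi(Y_t,1)+Ct^{-c}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:envelope}]
Let $U,U'$ be the inputs that $N,N'$ generate at time $\tau$. The pair $(N_{|(-\infty,0]},N'_{|(\tau,\infty)})$ has the product law. Conditioning on $\pi$ and $\pi'$ up to time $\tau$ therefore gives
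\[
\beta(\tau)\le\E\,\TV(P_\tau^U,P_\tau^{U'}).
\]
We apply Lemma~\ref{lem:tv} with the above $D_j$ and with $D_*(t)=\int_{(0,\tau]}\bar h(t-v)|N-N'|(\dd v)$. Since $T(v)\le C(1+v)^{1/\kappa-p}$ and $p>1$, \eqref{eq:disc} gives
\begin{align*}
\E\|D_*\|_{L^\kappa(\tau,\infty)}&\le C\int_0^\tau e(v)T(\tau-v)\dd v\\
&\le C\tau^{1/\kappa-p}\int_0^\tau e+C\tau^{1/2-p}\int_0^\tau T=o(\tau^{p_\kappa-p}).
\end{align*}
In $\E I_1(U)$ and $\E I_2(U)$, the intensity is the stationary intensity of $N$. By symmetry, the terms with $U'$ have the same expectations.

Suppose first that $p>p_\kappa$, and take $r(t)=R/t$ with $R$ constant. Using the Cauchy--Schwarz inequality for the first term,
\begin{align*}
\E I_1(U)&\le CR^{1-1/\kappa}\,\tau^{p_\kappa-p}\max_j\P\bigl(0<\lambda_j(0)\le R/\tau\bigr)^{1/2},\\
\E I_2(U)&\le CR^{1-2/\kappa}\,\tau^{2(p_\kappa-p)}.
\end{align*}
Thus $\limsup_{\tau\to\infty}\tau^{p-p_\kappa}\beta(\tau)\le CR^{1/2-1/\kappa}$. This proves (ii). For $\kappa<2$, letting $R\to\infty$ proves (i) when $p>p_\kappa$.

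Now let $\kappa<2$ and $p=p_\kappa$, and take $r=0$. Then $I_1=0$, and $\E I_2(U)$ is the sum over $j$ of
\[
\int_\tau^\infty\E\Phi\bigl(Y_t,t^{1/\kappa}D_j(t)\bigr)\frac{\dd t}t .
\]
By stationarity and Fubini's theorem,
\[
\int_0^\infty\E\Phi(Y_t,1)\frac{\dd t}{t}=\P(\lambda_j(0)>0)\int_0^\infty\min\{x,x^{1-2/\kappa}\}\frac{\dd x}x<\infty .
\]
By Lemma~\ref{lem:critical}, $\E I_2(U)\to0$, and so $\beta(\tau)\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:coupling}}

The process $|N_j-N'_j|$ has intensity $|\lambda_j-\lambda'_j|$. The row vector $\delta$ with entries $\delta_j=\E|\lambda_j-\lambda_j'|$ is locally integrable, and satisfies $\delta\le(\ell_j|u_j-u'_j|)_j+\delta*H$. We iterate this inequality. The remainder $\delta*H^{*n}$ tends to zero in $L^1_{\rm loc}$, and (a) follows.

The entries of $\mathbf M^n$ are $O(\rho^n)$ for some $\rho<1$. Among $n$ lags with sum $t$, one is at least $t/n$. Hence, entrywise,
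\[
H^{*n}(t)\le Cn\rho^n\sup_{v\ge t/n}\bar h(v),\qquad \int_t^\infty H^{*n}\le Cn\rho^n\int_{t/n}^\infty\bar h .
\]
Summing over $n$, with dominated convergence for the second claim, proves (b).

\subsection{Proof of Lemma \ref{lem:rep}}

We use the martingale representation theorem of \citet{LP}, transferred from $\R_+$ to $\R$ by the time change $s\mapsto e^s$. It states that every square-integrable function $G$ of $\pi$ satisfies
\[
G-\E G=\sum_i\iint\E[\nabla_{i,s,z}G\mid\F_{s-}]\,\bigl(\pi_i(\dd s,\dd z)-\dd s\,\dd z\bigr).
\]
Here $\nabla_{i,s,z}G$ is the increment of $G$ when an atom $(s,z)$ is added to $\pi_i$, and the integrand is a predictable version.

By the Mecke formula, for almost every $(s,z)$ the modified process almost surely solves \eqref{eq:model} for the modified noise, and agrees with $N$ before $s$. If $z>\lambda_i(s)$, pathwise uniqueness shows that nothing changes. Otherwise $N_i$ gains a point at $s$, and the input gains $h_{i\cdot}(\cdot-s)$. This proves (a). It also proves (b), with
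\[
\gamma_{ij}(s,v)=E_s^{u+h_{i\cdot}(\cdot-s)}\lambda_j(s+v)-E_s^u\lambda_j(s+v).
\]
The bound on $\gamma$ is Lemma~\ref{lem:coupling}(a). Finally, \eqref{eq:var} follows from the isometry and Young's inequality.

\subsection{Proof of Lemma \ref{lem:tv}: comparison of two futures}

Work on the canonical space of configurations on $(\tau,\infty)$. Write $P,P'$ for the two laws and $\lambda,\lambda'$ for the two intensity functionals, now evaluated along the same path. Relative to unit-rate Poisson processes, the density of $P$ up to time $t$ is
\[
q_t=\prod_j\Bigl(\prod_{s\in N_j\cap(\tau,t]}\lambda_j(s)\Bigr)\exp\int_\tau^t(1-\lambda_j(s))\dd s ,
\]
and similarly for $q'_t$. Put $\Q=(P+P')/2$ and $Z_t=(q_t-q_t')/(q_t+q_t')$. Up to time $t$, the laws $P$ and $P'$ have $\Q$-densities $1+Z_t$ and $1-Z_t$. Hence $\TV(P,P')=\sup_t\E_\Q|Z_t|$.

Under $\Q$, the intensity of $N_j$ is $\mu_j=\frac12\{(1+Z_-)\lambda_j+(1-Z_-)\lambda'_j\}$. Computing the jumps of $Z$ and its derivative between jumps gives $Z_\tau=0$ and
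\[
\dd Z=\sum_j\zeta_j\,(\dd N_j-\mu_j\dd t),\qquad \zeta_j=\frac{(1-Z_-^2)(\lambda_j-\lambda_j')}{2\mu_j},
\]
with $\zeta_j=0$ when $\mu_j=0$ (the numerator then vanishes).

Let $\omega=1-|Z_-|$ and $\lambda_j^\vee=\max\{\lambda_j,\lambda_j'\}$. Then $1-Z_-^2\le2\omega$ and $2\mu_j\ge\omega\lambda_j^\vee$. Split the stochastic integral along predictable sets $S_j$ and their complements. Bounding the first part in $L^1$ and the second in $L^2$, we get
\begin{equation}\label{eq:split}
\TV(P,P')\le2\sum_j\E_\Q\int_{S_j}\omega|\lambda_j-\lambda_j'|\dd t+\Bigl(2\sum_j\E_\Q\int_{S_j^c}\omega\frac{(\lambda_j-\lambda_j')^2}{\lambda_j^\vee}\dd t\Bigr)^{1/2}.
\end{equation}
Since $\phi_j^{1/\kappa}$ is Lipschitz,
\[
|\lambda_j-\lambda_j'|\le\min\bigl\{\lambda_j^\vee,\ C(D_j+D_*)(\lambda_j^\vee)^{1-1/\kappa}\bigr\}.
\]

Let $n_*=\|D_*\|_{L^\kappa(\tau,\infty)}$, which we may assume finite. At times when $D_j<D_*$, which form a null set if $n_*=0$, take $S_j=\{\lambda_j^\vee\le(D_*/n_*)^\kappa\}$. The two integrands in \eqref{eq:split} are then at most $CD_*^\kappa n_*^{1-\kappa}$ and $CD_*^\kappa n_*^{2-\kappa}$. Their integrals are at most $Cn_*$ and $Cn_*^2$.

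At the other times, take $S_j=\{\lambda_j^\vee\le r\}$. Each integrand is then at most $C\omega F(\lambda_j^\vee)$, where $F\ge0$ is the function integrated in $I_1$ or $I_2$ respectively. To conclude, note that
\[
\E_\Q[\omega F(\lambda_j^\vee)]\le\E_\Q[(1+Z_-)F(\lambda_j)]+\E_\Q[(1-Z_-)F(\lambda'_j)]=\E_PF(\lambda_j)+\E_{P'}F(\lambda'_j).
\]

\subsection{Proof of Lemma \ref{lem:critical}: the critical exponent}

Let $W=t^{1/\kappa}(u_j(t)-\E u_j(t))$, and define $W'$ in the same way from $u'$. Both have bounded variance, and $t^{1/\kappa}D_j(t)=|W-W'|$. We have
\[
\Phi(y,w-w')\le2\Phi(y,w)+2(1+w'^2)\Phi(y,1),
\]
and $W'$ is independent of $Y_t$. It therefore suffices to bound $\E\Phi(Y_t,W)$.

\paragraph{Step 1: decoupling.}
Let $K$ be a Lipschitz constant of $\phi_j^{1/\kappa}$, and set
\[
F(w)=t^{1/\kappa}\phi_j^{1/\kappa}\bigl(X'_j(t)+t^{-1/\kappa}(w-W')\bigr).
\]
This random function is nonnegative and $K$-Lipschitz. It depends only on $N'$, so it is independent of $W$. Moreover,
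\[
|Y_t-F(W)|\le Kt^{1/\kappa}\int_{(0,t)}\bar h(t-v)\,|N-N'|(\dd v).
\]
Here $e(v)=(1+v)^{-1/\kappa}$. By \eqref{eq:disc}, a discrepancy occurs in $(t-t^{1/4},t)$ with probability at most $Ct^{-1/4}$. The earlier discrepancies contribute to the right-hand side a mean of at most $Ct^{(1-p)/4}+Ct^{-1/2}\int_0^te$. As $1/\kappa>1/2$, we conclude that $\E\min\{|Y_t-F(W)|,1\}\le Ct^{-c}$.

The function $\Phi(\cdot,w)$ takes values in $[0,|w|^\kappa]$ and is $2|w|^{\kappa-1}$-Lipschitz. Since $\kappa<2$, H\"older's inequality shows that replacing $Y_t$ by $F(W)$ changes $\E\Phi(Y_t,W)$ and $\E\Phi(Y_t,1)$ by $O(t^{-c})$. By independence, it remains to prove that
\begin{equation}\label{eq:goal}
\E\Phi(F(W),W)\le C\,\E\Phi(F(W),1)+Ct^{-1/2}
\end{equation}
uniformly over \emph{deterministic} $K$-Lipschitz functions $F\ge0$.

\paragraph{Step 2: a martingale estimate.}
We have $W=N(f)-\E N(f)$ with $f_i(s)=t^{1/\kappa}h_{ij}(t-s)\1_{\{s\le0\}}$. Because $p=p_\kappa$, we have $\|k_f\|_2\le C$ and $\|k_f\|_\infty\le Ct^{-1/2}$. By Lemma~\ref{lem:rep}(b), the martingale $W_s=\E[W\mid\F_s]$ tends to $0$ at $-\infty$, equals $W$ at $s=0$, and has jumps $O(t^{-1/2})$. Its total predictable variation is at most $Q=\int k_f(s)^2|\lambda(s)|\dd s$, and $\E Q\le C_0$ for a constant $C_0$.

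Write $Q=\sum_i\int k_f^2\,\dd N_i-\sum_i\int k_f^2\,\dd\widetilde N_i$. Then \eqref{eq:var} and the isometry give $\Var Q\le C\|k_f^2\|_2^2\le C/t$. Consequently, for every stopping time $\sigma$ and every $A\in\F_\sigma$,
\begin{equation}\label{eq:bmo}
\E[(W-W_\sigma)^2\1_A]\le\E[Q\1_A]\le C_0\P(A)+Ct^{-1/2}.
\end{equation}

\paragraph{Step 3: proof of \eqref{eq:goal}.}
Fix $y_0\ge2$ with $y_0^2\ge8K^2C_0$. Suppose first that $F(0)>y_0$. Then
\[
\Phi(F(W),W)\le CW^2F(0)^{\kappa-2}.
\]
This is clear when $F(W)\ge F(0)/2$. Otherwise it follows from $K|W|\ge F(0)/2$ and $\Phi(F(W),W)\le F(0)^\kappa$. By Chebyshev's inequality, $|F(W)-F(0)|\le F(0)/2$ with probability at least $1/2$. Hence $\E\Phi(F(W),1)\ge cF(0)^{\kappa-2}$, and \eqref{eq:goal} holds.

Suppose now that $F(0)\le y_0$. Let $\sigma=\inf\{s:F(W_s)>2y_0\}$ and $A=\{\sigma\le0\}$. Outside $A$ we have $F(W)\le2y_0$, so
\[
\Phi(F(W),W)\le F(W)^\kappa\le4y_0^2\,\Phi(F(W),1).
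\]
On $A$, for large $t$, the bound on the jumps gives $2y_0\le F(W_\sigma)\le3y_0$. By \eqref{eq:bmo},
\begin{gather*}
\E[F(W)^\kappa\1_A]\le C\P(A)+Ct^{-1/2},\\
\P\bigl(A,\ |F(W)-F(W_\sigma)|>y_0\bigr)\le\tfrac12\P(A)+Ct^{-1/2}.
\end{gather*}
The second inequality gives
\[
\P(A)\le2\P(y_0\le F(W)\le4y_0)+Ct^{-1/2}\le C\,\E\Phi(F(W),1)+Ct^{-1/2}.
\]
Inserting this in the first inequality completes the proof.

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:lower}

\subsection{Layout of the proof}

Throughout this section $d=1$ and $1\le\kappa<2$. A pair $(\phi,h)$ is \emph{admissible} if $0<\phi(0)\le1$ and $\phi$ is $\ell$-Lipschitz with $\ell\le2$ and $\ell\|h\|_1<1/3$. Then $\|\psi\|_1\le1/2$, and the mean intensity satisfies $0<m\le\frac32\phi(0)$. In particular, the constant in \eqref{eq:var} is bounded over admissible pairs. All processes are driven by the same $\pi$.

We add dependence one scale at a time. The first lemma guarantees that later steps do not undo earlier ones.

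\begin{lemma}\label{lem:perturb}
For admissible pairs $(\phi,h)$ and $(\phi',h')$,
\begin{equation}\label{eq:perturb}
\E|\lambda'(0)-\lambda(0)|\le\tfrac32\|\phi'-\phi\|_\infty+3\,\E\Bigl|\int(h'-h)(-s)N(\dd s)\Bigr|.
\end{equation}
If $\alpha(\tau)>c$ for $(\phi,h)$, the same holds for all admissible $(\phi',h')$ with $\|\phi'-\phi\|_\infty+\|h'-h\|_1$ small enough.
\end{lemma}

The second lemma is a weighted form of the central limit theorem for counts \citep{CW}. The variance formula in its proof appears in \citet{WZ} for self-exciting processes.

\begin{lemma}\label{lem:clt}
For each admissible pair there is $\sigma>0$ such that, whenever $f_L\in L^1\cap L^2$ and $f_L\to f$ in $L^2$,
\[
L^{-1/2}\int f_L(s/L)\,(N(\dd s)-m\,\dd s)\Rightarrow\mathcal N(0,\sigma^2\|f\|_2^2).
\]
\end{lemma}

The last two lemmas each create one scale. Let $\chi(t)=\sin(2\pi t)\1_{[1,2]}(t)$.

\begin{lemma}\label{lem:kernel}
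Let $(\phi_{\kappa,\eta},h)$ be admissible, with $0<\eta<1$. Suppose that $h$ is bounded, equals $-\eta$ on $(0,1/2]$, and vanishes beyond some $R\ge1$. Let $\alpha_L$ be the mixing coefficient for the same link and the kernel
\[
h_L=h+x\1_{(R,R+1]}+\Lambda L^{-p_\kappa}\chi(\cdot/L).
\]
(a) Take $x=0$. For each $\varepsilon>0$ there are $\theta,\Lambda>0$ such that $\alpha_L(\theta L/4)>1/4-\varepsilon$ for all large $L$.

\noindent(b) Take $x=L^{-1/\kappa}$. There are $\theta,c,L_0>0$ such that $\alpha_L(\theta L/4)\ge c\Lambda$ for all $L\ge L_0$ and $\Lambda\in(0,1]$.
\end{lemma}

\begin{lemma}\label{lem:link}
Let $h(t)=(1+t)^{-p}$ with $1<p<p_\kappa$. Let $(\phi,h)$ be admissible with $m\|h\|_1<1/2$, and suppose that $\phi$ vanishes on an open interval $J\subset(1/2,1)$. For all $\tau,\varepsilon>0$ there is a function $\vartheta\ge0$ supported in $J$, with supremum and Lipschitz constant at most $\varepsilon$, such that $(\phi+\vartheta^\kappa,h)$ is admissible and has $\alpha(\tau)>1/4-\varepsilon$.
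\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
For (i)--(iii), start from $-\eta\1_{(0,1/2]}$, with $\eta$ small enough to respect the required bounds. At step $k$, apply Lemma~\ref{lem:kernel} to the current kernel, with a large $L$. The added pieces lie beyond the current support, and the new kernel again satisfies the hypotheses of the lemma. Step $k$ gives a lower bound on $\alpha(\tau_k)$ at $\tau_k=\theta L/4$, and we take $\tau_k\ge k$.

For bounded $\Lambda$, we have $\|h_L-h\|_1\le x+\Lambda L^{1/2-1/\kappa}\to0$. By taking $L$ large enough at each step, we can thus make the kernels converge in $L^1$ to a kernel of arbitrarily small norm. By Lemma~\ref{lem:perturb}, we can also ensure that every strict lower bound obtained along the way holds for the limit. It remains to specify the choices in each case.

For (i), use part (a) with $\varepsilon=1/k$, and choose $L$ with $g(2L)\ge\Lambda L^{-p_\kappa}$. For (ii), use part (a) with $\varepsilon=1/k$, and choose $L$ with $\Lambda w(2L)L^{-1/2}\le2^{-k}$; this bounds the $L^\kappa$-norm of $w(h_L-h)$. By hypothesis there are arbitrarily large such $L$. In both cases the limit satisfies $\alpha(\tau_k)>1/4-1/k$. Since $\alpha$ is nonincreasing, it is identically $1/4$.

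For (iii), use part (b) with $\Lambda=2^{-k}3^{-p}L^{p_\kappa-p}\le1$. For large $L$, we have
\[
|h_L-h|\le2^{-k}(1+t)^{-p},\qquad\|(1+t)^a(h_L-h)\|_\kappa\le2^{1-k}.
\]
Moreover $\alpha_L(\tau_k)\ge c_k\tau_k^{1/2-a}$, with $c_k>0$ independent of $L$. Choose $L$ so large that $c_k>k\epsilon(\tau_k)$.

For (iv), start from $\phi_0(x)=c(1-2x_+)_+^\kappa$ with $c$ small, and fix disjoint open intervals $J_k\subset(1/2,1)$. At step $k$, apply Lemma~\ref{lem:link} with $J=J_k$ and $\tau=k$. Take the $\varepsilon_k$ with a small sum, and small enough for Lemma~\ref{lem:perturb} to preserve all earlier bounds. The condition $m\|h\|_1<1/2$ persists because $m\le3c/2$. The limit $\phi=\phi_0+\sum_k\vartheta_k^\kappa$ has an arbitrarily small Lipschitz constant. The supports are disjoint, so $\phi^{1/\kappa}=\phi_0^{1/\kappa}+\sum_k\vartheta_k$ is Lipschitz. Finally $\alpha(k)>1/4-\varepsilon_k$ for every $k$.
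\end{proof}

We shall twice use the following fact. If a counting process has continuous compensator $\mathcal A$, then the probability that it has no point while $\mathcal A_\infty\ge y$ is at most $e^{-y}$. Indeed, $e^{\mathcal A_t}\1_{\{\text{no point up to }t\}}$ is a nonnegative local martingale.

\subsection{Proof of Lemmas \ref{lem:perturb} and \ref{lem:clt}}

The Lipschitz property and joint stationarity give
\[
\E|\lambda'(0)-\lambda(0)|\le\|\phi'-\phi\|_\infty+2\,\E\Bigl|\int(h'-h)(-s)N(\dd s)\Bigr|+\tfrac13\E|\lambda'(0)-\lambda(0)|,
\]
which is \eqref{eq:perturb}. Its right-hand side is at most $\frac32\|\phi'-\phi\|_\infty+3m\|h'-h\|_1$. So on any fixed bounded window, $N'=N$ with probability close to one when the pairs are close. The supremum defining $\alpha(\tau)$ can be restricted to events depending on bounded windows, and Lemma~\ref{lem:perturb} follows.

For Lemma~\ref{lem:clt}, by \eqref{eq:var} it suffices to treat a fixed continuous $f$ with compact support. The process $\Gamma(s)=1+\int_0^\infty\gamma(s,v)\dd v$ is predictable and stationary, with values in $[1/2,3/2]$. The integrand given by Lemma~\ref{lem:rep}(b) differs from $f(s/L)\Gamma(s)$ by at most
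\[
\int_0^\infty\psi(v)\,\bigl|f((s+v)/L)-f(s/L)\bigr|\,\dd v .
\]
The $L^2(\dd s)$-norm of this bound is $o(\sqrt L)$, by dominated convergence. The martingale $L^{-1/2}\int f(s/L)\Gamma(s)\widetilde N(\dd s)$ has jumps $O(L^{-1/2})$. By the ergodic theorem, its predictable variation converges in probability to $\sigma^2\|f\|_2^2$, where $\sigma^2=\E[\Gamma(0)^2\lambda(0)]\ge m/4$. The martingale central limit theorem concludes the proof.

\subsection{Proof of Lemma \ref{lem:kernel}: one scale in the kernel}

Let $N$ and $N^L$ be the processes with kernels $h$ and $h_L$. All estimates below are uniform for bounded $\Lambda$. For a configuration $\nu$, let $S_t(\nu)$ be the indicator that
\[
\eta+\int_{(-\infty,t)}h(t-s)\nu(\dd s)=0\qquad\text{and}\qquad\nu([t-R-1,t-R))=1.
\]
We claim that $q=\E S_0(N)$ is positive. Indeed, $S_0(N)=1$ if $N$ has exactly two points in $[-2R-1,0)$, one in $[-R-1,-R-1/2)$ and one in $[-1/2,0)$. The intensity at each of these points is $\eta^\kappa>0$. So these configurations have positive likelihood given the earlier past.

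Write $S_t=S_t(N^L)$ and $Z_t=L^{-1/2}\int\chi((t-s)/L)N^L(\dd s)$. Then
\begin{equation}\label{eq:probe}
\lambda^L(t)=\phi_{\kappa,0}\bigl(x+\Lambda L^{-1/\kappa}Z_t\bigr)\qquad\text{whenever }S_t=1.
\end{equation}
Fix $\theta\in(0,1)$ and let $I=(\theta L/2,\theta L]$. The path $(Z_t)_{0\le t\le\theta L}$ is $\mathcal E_{-\infty}^0$-measurable. For large $L$, the path $(S_t)_{t\in I}$ is $\mathcal E_{\theta L/4}^\infty$-measurable.

Since $\int\chi=0$, \eqref{eq:perturb} and \eqref{eq:var} give $\E|\lambda^L(0)-\lambda(0)|\le CL^{-1/\kappa}=o(L^{-1/2})$. We need three facts.
\begin{itemize}
\item[(F1)] $Z_0\Rightarrow\mathcal N(0,\sigma^2/2)$, where $\sigma$ is the constant of $N$. This follows from Lemma~\ref{lem:clt}, because replacing $N^L$ by $N$ changes $Z_0$ by $o(1)$ in $L^1$.
\item[(F2)] $\Omega:=\sup_{0\le t\le\theta L}|Z_t-Z_0|$ satisfies $\E\Omega\le C_1\theta$, with $C_1$ absolute. Indeed, $Z$ is absolutely continuous. Its derivative $L^{-3/2}\int\chi'((t-s)/L)N^L(\dd s)$ is centred, and has $L^2$-norm at most $C_1/L$ by \eqref{eq:var}.
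\item[(F3)] $O:=\int_IS_t\,\dd t$ satisfies $O/L\to q\theta/2$ in probability. This is the ergodic theorem for $N$, together with $\P(S_t\ne S_t(N))\le CL^{-1/\kappa}$.
\end{itemize}
Let $t_*$ be the first point of $N^L$ in $I$ at which $S_t=1$, with $t_*=\infty$ if there is none.

\paragraph{Part (a).}
Put $A=\{Z_0>0\}$ and $B=\{t_*<\infty\}$. By (F1)--(F3), the event
\[
G=\{|Z_0|>2\sqrt\theta,\ \Omega\le\sqrt\theta,\ O\ge q\theta L/4\}
\]
satisfies $\limsup_L\P(G^c)\le C\sqrt\theta$, with $C$ independent of $\theta$ and $\Lambda$. On $G\setminus A$, the intensity \eqref{eq:probe} vanishes throughout $I$, so $B$ fails. On $G\cap A$, for large $L$,
\[
\int_IS_t\lambda^L(t)\dd t\ge y:=(\Lambda\sqrt\theta)^\kappa q\theta/4 .
\]
Hence $\limsup_L\P(A\triangle B)\le C\sqrt\theta+e^{-y}$. We have $\P(A)\to1/2$ and
\[
\Cov(\1_A,\1_B)\ge\P(A)-\P(A)^2-2\P(A\triangle B).
\]
It suffices to choose $\theta$ small and then $\Lambda$ large.

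\paragraph{Part (b).}
Let $A_+=\{1\le Z_t\le3\text{ on }I\}$ and $A_-=\{Z_t\le0\text{ on }I\}$. By (F1) and (F2), we can fix $\theta\le1/16$ so that both events have probability at least some $c_0>0$ for large $L$. By \eqref{eq:probe}, when $t\in I$ and $S_t=1$,
\[
1+\Lambda\le L\lambda^L(t)\le16\quad\text{on }A_+,\qquad L\lambda^L(t)\le1\quad\text{on }A_- .
\]
Consider the $\mathcal E_{\theta L/4}^\infty$-measurable variable
\[
V=\1_{\{t_*<\infty\}}-L^{-1}\int_IS_t\1_{\{t\le t_*\}}\dd t,\qquad|V|\le1.
\]
Since $A_\pm\in\F_0$, compensation gives
\[
\E[V\mid A_\pm]=\E\Bigl[\int_IS_t\1_{\{t\le t_*\}}\bigl(\lambda^L(t)-L^{-1}\bigr)\dd t\Bigm|A_\pm\Bigr].
\]
Thus $\E[V\mid A_-]\le0$. Also $\P(t_*<\infty\mid A_+)\le8\theta\le1/2$, so by (F3), for large $L$,
\[
\E[V\mid A_+]\ge\frac\Lambda L\,\E\bigl[O\1_{\{t_*=\infty\}}\mid A_+\bigr]\ge\frac{q\theta\Lambda}{16}.
\]
The variable $F=\1_{A_+}/\P(A_+)-\1_{A_-}/\P(A_-)$ is centred, $\mathcal E_{-\infty}^0$-measurable, and bounded by $1/c_0$. The standard covariance inequality for bounded variables gives
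\[
q\theta\Lambda/16\le\Cov(F,V)\le4\alpha_L(\theta L/4)/c_0 .
\]

\subsection{Proof of Lemma \ref{lem:link}: one scale in the link}

Choose a nondegenerate compact interval $J_0$ and an open interval $J_1$ with $J_0\subset J_1\subset\overline{J_1}\subset J$. Fix $\theta\in(0,1/4)$, and put
\[
\delta=L^{1/2-p},\qquad \mathcal G=J_0\cap\tfrac\delta\theta\mathbb Z,\qquad\vartheta(x)=\Bigl(\frac{\log L}L\Bigr)^{1/\kappa}\Bigl(1-\frac{\dist(x,\mathcal G)}{\theta\delta}\Bigr)_+ .
\]
As $p<p_\kappa$, the supremum and the Lipschitz constant of $\vartheta$ tend to zero when $L\to\infty$. Let $N^L$, $X^L$ and $m_L$ correspond to the link $\phi+\vartheta^\kappa$. By \eqref{eq:perturb},
\begin{equation}\label{eq:close}
\E|\lambda^L(0)-\lambda(0)|+\E|X^L(0)-X(0)|\le CL^{-1}\log L=o(\delta).
\end{equation}
Let $I=(L,(1+\theta^2)L]$. We show that $N^L$ has a point in $I$ at which $X^L$ is close to the grid $\mathcal G$, and that such a point reveals the contribution of the past.

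\paragraph{Step 1: a point near the grid.}
Almost surely, $X$ jumps upwards by $1$ at the points of $N$, and between them it is $C^1$ with strictly negative derivative. Its occupation measure on $[0,1]$ is therefore absolutely continuous. We have $X>1$ just after each point, whereas $\E X(0)<1/2$. By ergodicity $X$ crosses $J_0$ downwards, which it does continuously. Hence $\P(X(0)\in J_0)>0$.

The indicator of $\{\dist(\cdot,\mathcal G)\le\theta\delta/4\}$ converges weak-$*$ in $L^\infty$ to $(\theta^2/2)\1_{J_0}$. Its integral against the occupation measure thus converges almost surely, and in $L^1$ by boundedness. Summing over unit time intervals and using the ergodic theorem,
\[
L^{-1}\Leb\{t\in I:\dist(X(t),\mathcal G)\le\theta\delta/4\}\to\tfrac12\theta^4\,\P(X(0)\in J_0)>0
\]
in probability. By \eqref{eq:close}, the set $\{t\in I:\dist(X^L(t),\mathcal G)\le\theta\delta/2\}$ then has measure at least $cL$ with probability tending to one. On this set, $\lambda^L\ge L^{-1}(\log L)/4$. So with probability tending to one, it contains a point of $N^L$.

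\paragraph{Step 2: reading the past.}
For $t\ge L>\tau$, write $X^L(t)=V_t+G_t+\widehat X_t$, where
\begin{gather*}
V_t=\int_{(-\infty,0]}h(t-s)(N^L(\dd s)-m_L\dd s),\qquad G_t=\int_{(0,\tau]}h(t-s)N^L(\dd s),\\
\widehat X_t=m_L\int_t^\infty h+\int_{(\tau,t)}h(t-s)N^L(\dd s).
\end{gather*}
The variable $V_t$ is $\mathcal E_{-\infty}^0$-measurable, and $\widehat X_t$ is $\mathcal E_\tau^\infty$-measurable.

Apply Lemma~\ref{lem:clt} to $N$ with $f_L(y)=(1+1/L-y)^{-p}\1_{\{y\le0\}}$. By \eqref{eq:close}, replacing $N$ by $N^L$ costs $O(L^{-1/2}\log L)$ in $L^1$. So $V_L/\delta$ converges to a nondegenerate centred normal law that does not depend on $\theta$. Differentiating in $t$ and using \eqref{eq:var} gives
\[
\E\sup_{t\in I}|V_t-V_L|\le C\theta^2L\,\|h'\|_{L^2(L,\infty)}\le C\theta^2\delta,
\]
where $h'$ is the derivative of $h$. Also $\E\sup_{t\in I}G_t\le m_L\tau L^{-p}=o(\delta)$. Let $\mathcal R$ be the event that the point of Step~1 exists and that
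\[
2\theta\delta<|V_L|<\frac\delta{4\theta},\qquad\sup_{t\in I}|V_t+G_t-V_L|\le\theta\delta .
\]
Then $\limsup_L\P(\mathcal R^c)\le C\theta$, with $C$ independent of $\theta$.

Let $t_*$ be the first point of $N^L$ in $I$ with $\widehat X_{t_*}\in J_1$. If it exists, let $\widehat V$ be the representative of $-\widehat X_{t_*}$ modulo $\delta/\theta$ in $[-\delta/(2\theta),\delta/(2\theta))$. Otherwise let $\widehat V=0$. The variable $\widehat V$ is $\mathcal E_\tau^\infty$-measurable.

On $\mathcal R$ we have $\sup_I|X^L-\widehat X|\le\delta/\theta\to0$. For large $L$, the point $t_*$ therefore exists and $X^L(t_*)\in J$. The intensity is positive at $t_*$ and $\phi$ vanishes on $J$, so $\dist(X^L(t_*),\mathcal G)<\theta\delta$. Thus $V_L+\widehat X_{t_*}$ lies within $2\theta\delta$ of $(\delta/\theta)\mathbb Z$. As $|V_L|+2\theta\delta<\delta/(2\theta)$, it follows that $|\widehat V-V_L|\le2\theta\delta<|V_L|$.

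The events $\{V_L>0\}$ and $\{\widehat V>0\}$ thus coincide on $\mathcal R$, and the first has probability tending to $1/2$. Their covariance exceeds $1/4-\varepsilon$ once $\theta$ is small and $L$ is large.

\section{Proof of Proposition \ref{prop:fclt}}\label{sec:fclt}

We use \citet[Corollary~2.2]{MP}, in the form recalled by \citet[Theorem~5.1]{BCN}. For a centred sequence with strong mixing coefficients $\alpha_\xi$, it gives the stated convergence provided that, for some $\delta>0$,
\[
\sup_n\frac1{\sigma_n^2}\sum_{k\le n}\bigl(\E|\xi_k|^{2+\delta}\bigr)^{2/(2+\delta)}<\infty,\qquad\frac{\max_{k\le n}\E|\xi_k|^{2+\delta}}{\sigma_n^{2+\delta}}\to0,\qquad\sum_nn^{2/\delta}\alpha_\xi(n)<\infty .
\]
The $\xi_k$ are bounded in every $L^q$ and $\sigma_n^2\ge cn$, so the first two conditions hold for all $\delta$. By Theorem~\ref{thm:moment}, $\alpha_\xi(n)\le\alpha(n-1)=o(n^{1/2-a})$. The third condition therefore holds as soon as $2/\delta<a-3/2$.

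\end{document}
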